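# Convex Computation of the Reachable Set when Uncertain Resets Accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body that bounces to rest undergoes infinitely many impacts in finite time. Such Zeno executions are excluded from the semidefinite hierarchy of Mohan, Shia and Vasudevan, which computes the states that reach a target for all values of a parameter redrawn at every reset. This paper determines the limit of that hierarchy when impacts accumulate on a surface against which the body is pressed. Up to the accumulation time, the parameter acts as an adversary. Afterwards it acts as a *control*, in an explicit differential inclusion that involves its distribution. As a result, the limit can depend on more than the support of the distribution, and the underlying linear programs can have a duality gap. The effect persists for all certificates that vary as $o(\sqrt q)$ in the height $q$, including Lipschitz ones. This threshold is sharp: a square-root change of coordinates gives a hierarchy that converges to the worst-case reachable set for any prescribed polynomial contact dynamics. Three examples are solved in closed form.

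## 1 Introduction

A tossed object usually bounces before it slides or stops. If each flight or impact is uncertain, then verifying where the object ends up requires accounting for infinitely many uncertain events, and for the motion that follows them.

Mohan, Shia and Vasudevan [1] model such uncertainty by a parameter that is drawn from a distribution $\mu_\theta$ at each reset and held until the next one. Building on [2, 3], they approximate the set of states that reach a target for *every* sequence of draws. Their programs express this universal quantifier through an average over $\mu_\theta$, and they observe that only the support of $\mu_\theta$ affects the answer. They assume that no execution is Zeno. We ask what becomes of the quantifier when the draws accumulate.

Later work with occupation measures also avoids accumulation: [4] excludes it by assumption, and [5] caps the number of transitions. A separate literature continues Zeno executions by a contact mode [6, 7] and studies them with Lyapunov functions [8, 9]. Certificates have been developed for Zeno stability under uncertainty [10], for rigid bodies with impacts and friction [11], and for stochastic reach-avoid problems with contact [12]. We are not aware of a convergence or converse theorem that allows infinitely many draws in finite time.

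This paper proves that the hierarchy of [1] still converges, but that the quantifier is reversed at the accumulation time. Consider a ball with restitution coefficient $e$ whose horizontal velocity in each flight is $\theta$. Once the ball is on the floor, the hierarchy asks whether *some* signal $\theta(t)$ steers

$$\dot y=\frac{\theta(t)+e\int\theta'\,d\mu_\theta(\theta')}{1+e}$$

to the target. Theorems 12 and 14 give the general statement. Theorem 15 constructs a hierarchy that restores the universal quantifier, and Theorem 16 shows that the square root it uses is necessary. The proofs borrow smooth subsolutions from optimal control [13], a square-root Lyapunov function from Zeno stability theory [8, 9], and a weighted blow-up of the kind used in chattering control [14].

Section 2 defines the systems and their reachable sets. Section 3 analyzes the primal and dual linear programs, and Section 4 their semidefinite approximations. Section 5 presents the corrected hierarchy. Section 6 works through the examples, and Section 7 concludes. The main lemma is proved in the appendix.

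## 2 Preliminaries

### 2.1 Notation

We write $\mathcal T=[0,T]$ and let $\lambda$ be the Lebesgue measure. A set is *basic* if it is compact and defined by finitely many non-strict polynomial inequalities. Smooth means $C^\infty$. A bar denotes the average over the parameter, $\bar v=\int v\,d\mu_\theta$.

Mode indices are suppressed. A set such as $D$ is a disjoint union over the modes, and a function on it consists of one function per mode. At a reset, $\theta$ is the old parameter and $\theta'$ is the new one, which has the distribution of the destination mode.

### 2.2 Quasi-Uncertain Hybrid Systems with Impacts

**Definition 1.** The system has finitely many modes. Each mode has a basic domain $D$, a probability measure $\mu_\theta$ with basic support $\Theta$, a polynomial vector field $f(x,\theta)$, and finitely many disjoint basic guards in $D\times\Theta$. The union of the guards is $G$. There are two kinds of guard.

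- An *ordinary guard* has a polynomial reset $R(x)$ into the domain of some mode.
- An *impact mode* has, besides any ordinary guards, one *impact guard*. Its state is $x=(q,p,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$ and its domain is $N\times Y$. Here $N$ is a basic neighborhood of the origin in the half-plane $\{q\ge0\}$, and $Y$ is basic and equal to the closure of its interior. The impact guard is $\{q=0,\ p\le0\}$, its reset returns to the same mode, and
$$f=\big(p,\ a(x,\theta),\ b(x,\theta)\big),\qquad R=(0,\ -e\,p,\ y-p\,s),$$
where $e$ and $s$ are polynomial in $(x,\theta,\theta')$.

Thus $q$ is the height, $e$ the coefficient of restitution, and $s$ the change in $y$ per unit impact speed. In [1], resets do not depend on the parameters. The *contact set* is $Z=\{(0,0)\}\times Y$. Let $b_0,e_0,s_0$ be the restrictions of $b,e,s$ to $q=p=0$, and let $g(y,\theta)=-a(0,0,y,\theta)$.

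**Assumption 2.** No reset lands on an ordinary guard. No solution of $\dot x=f(x,\theta)$ that starts on an ordinary guard remains in $D$ for a positive time.

**Assumption 3.** On each impact guard $0\le e<1$ for all $\theta'$, and $g>0$ on $Y\times\Theta$.

Assumption 2 is of the kind made in [4]. Assumption 3 is the usual condition under which impacts accumulate [7]. Let $X_T\subset D$ be a basic target, and put $Y_T=\{y\mid(0,0,y)\in X_T\}$. Unlike [1], we allow the target to meet the guards, so that it can contain states in contact.

**Algorithm 1 (Execution).** Start at $t=0$ from $x_0\in D$ with some $\theta\in\Theta$. Repeatedly apply the first rule that fits.

1. If $t=T$ and $x\in X_T$, stop. The execution *succeeds*.
2. If $x=(0,0,y)\in Z$, stop. The execution *settles* at $(t,y)$.
3. If $(x,\theta)\in G$, choose any $\theta'$ and move to $(R,\theta')$. The execution *fails* if $R\notin D$.
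4. If $t=T$, the execution fails.
5. Follow $\dot x=f(x,\theta)$ until a guard is met or $t=T$. The execution fails if it leaves $D$ first.

Write $\Omega=\mathcal T\times D\times\Theta$ and $\mathcal Lv=\partial_tv+f\cdot\nabla_xv$.

**Lemma 4.** There is a smooth $\Phi(t,x,\theta)$, independent of $\theta$ on $\{q=p=0\}$, such that $\Phi\ge1$ and $\mathcal L\Phi\le-1$ on $\Omega$. It decreases by at least $1$ at each ordinary reset and by at least $|p|$ at each impact. Moreover, along an execution with infinitely many resets, $(t,x)$ converges to a point of $\mathcal T\times Z$.

*Proof.* Choose a smooth $\beta(x,\theta)$ that equals $1$ on the ordinary guards and vanishes near the impact guards, the images of the resets, and $\{q=p=0\}$. Put $p=0$ outside the impact modes. Then
$$\Phi=K_1\beta-p+K_2(1+T-t)$$
has the stated properties when $K_1$, and then $K_2$, is large.

Since $\Phi$ is bounded on $\Omega$, an execution has finitely many ordinary resets and summable impact speeds. After the last ordinary reset, its state therefore has bounded variation. If the impacts are infinite in number, the limit has $q=p=0$. ∎

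An execution with infinitely many resets is also said to *settle*, at its limit.

**Example 5 (Ball in gusts).** Take one impact mode with $a=-1$, $b=\theta$, $e=\frac12$, $s=0$ and $N=\{q\ge0,\ p^2+2q\le1\}$. Summing the flight times shows that the ball settles at time $t_*=p+3\sqrt{p^2+2q}\le4$, unless $y$ leaves $Y$ first.

**Example 6 (Bouncing bean-bag).** Let $g$ and $e$ be constants, with $a=-g$ and $b=0$, and let $y>0$ be the horizontal speed. Each impact reduces $y$ by a friction coefficient times the normal impulse. The coefficient can be modeled as the old parameter, $s=-(1+e)\theta$, or as the new one, $s=-(1+e)\theta'$.

### 2.3 Problem Description

A model of the motion after settling determines a set $W\subset\mathcal T\times Y$ of acceptable settling points. The corresponding uncertain backwards reachable set is
$$X_0(W)=\{x_0\in D\mid\text{every execution from }x_0\text{ succeeds or settles in }W\}.$$

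Three choices of $W$ will occur. The first, $W^0=\{T\}\times Y_T$, rejects all executions that settle before time $T$.

The second follows [6] and the conventions of [1]. A contact mode $\dot y=c(y,\theta)$ is prescribed, with $c$ polynomial, and its parameter is drawn on entry. Let $W^\forall$ be the set of $(t,y)$ from which, for **every** $\theta\in\Theta$, the solution stays in $Y$ and lies in $Y_T$ at time $T$. The set $X_0(W^\forall)$ depends on $\mu_\theta$ only through its support.

For the third, write $g'=g(y,\theta')$ and $b_0'=b_0(y,\theta')$, and define
$$\tau(y,\theta)=\frac1g+\int\frac{e_0}{g'}\,d\mu_\theta(\theta'),\qquad
F(y,\theta)=\frac1\tau\left(\frac{b_0}{g}+\int\Big(\frac{e_0b_0'}{g'}+s_0\Big)d\mu_\theta(\theta')\right).\tag{1}$$
Let $W^\exists$ be the set of $(t,y)$ from which **some** solution of
$$\dot y\in\operatorname{conv}F(y,\Theta)\tag{2}$$
stays in $Y$ and lies in $Y_T$ at time $T$.

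When needed, $F$ and $c$ are cut off smoothly outside a neighborhood of $Y\times\Theta$. We use two standard facts about bounded Lipschitz inclusions such as (2) [15]. The solutions that start in a compact set form a compact set in the uniform norm. Each solution is a uniform limit of solutions with the same initial point and piecewise constant $\theta$. All three sets $W^0,W^\forall,W^\exists$ are closed and contain $W^0$.

Our aims are to identify the set computed by the programs of [1], and to compute $X_0(W^\forall)$.

## 3 Problem Formulation

Let $H$ be the half-space $\{q\ge0\}$ in impact modes and the whole state space in other modes. On $\mathcal T\times G$, define the mean change across a reset:
$$\mathcal Jv(t,x,\theta)=\int v(t,R,\theta')\,d\mu_\theta(\theta')-v(t,x,\theta).$$

**Definition 7.** A *certificate* is a continuous function $v$ on $\mathcal T\times H\times\Theta$ such that:

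- $v$ is nonincreasing along solutions of $\dot x=f(x,\theta)$ in $D\setminus Z$;
- $\mathcal Jv\le0$ on $\mathcal T\times G$;
- $v(T,\cdot)\ge0$ on $X_T\times\Theta$.

**Lemma 8.** On $Z$, a certificate equals a function $v_0(t,y)$ that does not depend on $\theta$. If $v_0\ge0$ on $W$, then $\bar v(0,\cdot)\ge0$ on $X_0(W)$.

*Proof.* The reset fixes each $z\in Z$, so $\mathcal Jv\le0$ reads $v(t,z,\theta)\ge\bar v(t,z)$ for all $\theta$. Equality must hold almost everywhere, and hence on the support $\Theta$.

Let $x_0\in X_0(W)$. Choose the first parameter so that $v(0,x_0,\theta)\le\bar v(0,x_0)$. At each reset, use $\mathcal Jv\le0$ to choose a $\theta'$ for which $v$ does not increase. Then $v$ is nonincreasing along the execution. The execution succeeds or settles in $W$, so the final or limiting value of $v$ is nonnegative. ∎

We use two classes of test functions. Outside the impact modes, both consist of all smooth functions. In an impact mode, introduce coordinates $r\ge0$ and $\sigma\in[-1,1]$ by
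$$p=r\sigma,\qquad q=r^2(1-\sigma^2),\qquad\text{so that}\quad r=\sqrt{p^2+q}.\tag{3}$$
With all $v_k$ smooth, the classes are
$$\begin{aligned}
\mathcal A_0:&\quad v=v_0(t,y)+q\,v_2(t,x,\theta)+p\,v_3(t,x,\theta),\\
\mathcal A_1:&\quad v=v_0(t,y)+r\,v_1(t,r,\sigma,y,\theta).
\end{aligned}$$
By Taylor's formula, these are the functions that are smooth in the respective coordinates and depend only on $(t,y)$ when $r=0$. Both classes are therefore algebras, closed under composition with smooth functions, and $\mathcal A_0\subset\mathcal A_1$.

Differentiating (3) gives $\dot r=\sigma(a+\frac12)$ and $r\dot\sigma=a-\sigma^2(a+\frac12)$. Hence, for $v\in\mathcal A_1$ and $r>0$,
$$\mathcal Lv=\partial_tv+b\cdot\nabla_yv+\sigma(a+\tfrac12)\,\partial_rv+\big(a-\sigma^2(a+\tfrac12)\big)\partial_\sigma v_1.\tag{4}$$
On the impact guard we have $r=-p$ and $\mathcal Jv=r\,\mathcal Kv$, where
$$\mathcal Kv=-v_1(t,r,-1,y,\theta)+\int\Big[e\,v_1(t,er,1,y+rs,\theta')+\int_0^1s\cdot\nabla_yv_0(t,y+\xi rs)\,d\xi\Big]d\mu_\theta(\theta').\tag{5}$$
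The right sides of (4) and (5) are continuous up to $r=0$, and are polynomials when the $v_k$ are. In particular, non-strict bounds on them for $r>0$ extend to $r=0$.

Let $\mathcal V_i(W)$ be the convex cone of certificates $v\in\mathcal A_i$ that satisfy $\mathcal Lv\le0$ on $\Omega$ away from $Z$, and $v_0\ge0$ on $W$. The following converse to Lemma 8 is proved in the appendix.

**Lemma 9.** Suppose that either

(a) $i=0$ and $W=W^\exists$, or

(b) $i=1$ and $W\supset W^0$ is any closed subset of $\mathcal T\times Y$.

Then $X_0(W)$ is closed. For every compact $B\subset D\setminus X_0(W)$, there is $U\in\mathcal V_i(W)$ with $U\le0$ everywhere and $\bar U(0,\cdot)\le-1$ on $B$.

### 3.1 The primal

The primal program $(P)$ of [1] ranges over finite nonnegative measures $\mu_0\le\lambda$ on $D$, $\mu$ on $\Omega$, $\mu_T$ on $X_T\times\Theta$, and $\mu_G$ on $\mathcal T\times G$. It maximizes $\mu_0(D)$ subject to
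$$\langle\mu_T,v(T,\cdot)\rangle-\langle\mu_0,\bar v(0,\cdot)\rangle=\langle\mu,\mathcal Lv\rangle+\langle\mu_G,\mathcal Jv\rangle\qquad\forall v\in C^1.\tag{6}$$

**Theorem 10.** Every feasible $\mu_0$ is concentrated on $X_0(W^0)$. Hence the value of $(P)$ is at most $\lambda(X_0(W^0))$.

*Proof.* We first show that $\mu$ gives no mass to $Z$. Choose a smooth $\beta(q)\ge0$ with $\beta(0)=1$, supported so close to $0$ that $a(q,0,y,\theta)<0$ on its support for all $(y,\theta)\in Y\times\Theta$. Apply (6) to the function equal to $\epsilon\arctan(p/\epsilon)\beta(q)$ in one impact mode and to zero elsewhere. Letting $\epsilon\to0$ gives $\int_{\{p=0\}}a\beta\,d\mu=0$, which proves the claim.

Next let $v\in\mathcal A_1$. Take a smooth $\omega$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. In impact modes, replace $v$ by $v^\epsilon=v_0+\omega(r/\epsilon)\,r v_1$. These functions are smooth in $(t,x,\theta)$ and converge to $v$ locally uniformly. By (4), $\mathcal Lv^\epsilon$ is uniformly bounded and converges to $\mathcal Lv$ off $Z$. Thus (6) holds for $v$.

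Finally, take $v=U$ from Lemma 9(b) with $W=W^0$. Then (6) gives $0\le\langle\mu_0,\bar U(0,\cdot)\rangle\le-\mu_0(B)$ for every compact $B\subset D\setminus X_0(W^0)$. ∎

### 3.2 The dual

After its scalar variable is absorbed into $v$, the dual program of [1] is
$$\begin{aligned}
\inf_{v\in C^1,\ w\in C}\ \langle\lambda,w\rangle\quad\text{s.t.}\quad
&w\ge0,\quad w\ge1+\bar v(0,\cdot)&&\text{on }D,\\
&v(T,\cdot)\ge0&&\text{on }X_T\times\Theta,\\
&-\mathcal Lv\ge0&&\text{on }\Omega,\\
&-\mathcal Jv\ge0&&\text{on }\mathcal T\times G.
\end{aligned}\tag{D}$$
No contact dynamics appear in $(D)$, yet its constraints imply some.

**Lemma 11.** If $v$ is feasible in $(D)$, then $\partial_tv_0+F\cdot\nabla_yv_0\le0$ on $\mathcal T\times Y\times\Theta$.

*Proof.* By Lemma 8, and because $Y$ is the closure of its interior, the derivatives of $v$ in $(t,y)$ do not depend on $\theta$ on $Z$. Fix $(t,y)$ and let $\alpha(\theta)=\partial_pv(t,0,0,y,\theta)$. On $Z$, the constraint $\mathcal Lv\le0$ says
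$$\alpha\ge\frac{\partial_tv_0+b_0\cdot\nabla_yv_0}{g}.\tag{7}$$
Dividing $\mathcal Jv\le0$ at $x=(0,-r,y)$ by $r$ and letting $r\to0$ gives
$$\alpha(\theta)+\int\big(e_0\,\alpha(\theta')+s_0\cdot\nabla_yv_0\big)\,d\mu_\theta(\theta')\le0.\tag{8}$$
Since $e_0\ge0$, we may substitute (7) into (8). By (1), the result is $\tau\,(\partial_tv_0+F\cdot\nabla_yv_0)\le0$. ∎

**Theorem 12.** Every feasible $w$ in $(D)$ satisfies $w\ge1$ on $X_0(W^\exists)$, and the value of $(D)$ is $\lambda(X_0(W^\exists))$.

*Proof.* By Lemma 11, $v_0$ is nonincreasing along solutions of (2) in $Y$. Since $v_0(T,\cdot)\ge0$ on $Y_T$, we have $v_0\ge0$ on $W^\exists$. Lemma 8 gives the first claim and the lower bound on the value.

For the upper bound, take $U$ from Lemma 9(a) and put $w=\max\{0,1+\bar U(0,\cdot)\}$. This pair is feasible and costs at most $\lambda(D\setminus B)$. Let $B$ exhaust $D\setminus X_0(W^\exists)$. ∎

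**Remark 13.** By Theorems 10 and 12, the duality gap is at least the volume of the states in $X_0(W^\exists)$ that have an execution settling before $T$. If the target avoids the guards, as in [1], then $W^0=W^\forall=W^\exists=\emptyset$. In that case $(D)$ remains exact without the no-Zeno assumption, with settling counted as failure.

## 4 Numerical Implementation

For $A=\{h_1\ge0,\dots,h_k\ge0\}$, let $Q_d(A)$ consist of the polynomials $\Sigma_0+\sum_j\Sigma_jh_j$, where the $\Sigma_j$ are sums of squares and each term has degree at most $d$. We include a ball constraint in every description. Putinar's theorem [16] then states that each polynomial that is positive on $A$ belongs to $Q_d(A)$ for large $d$.

The semidefinite program $(D_d)$ restricts $(D)$ to polynomials $v,w$ of degree at most $d$, and replaces nonnegativity on each set $A$ by membership in $Q_d(A)$.

The impact constraint can never be strict, because $\mathcal Jv=0$ on $Z$. We therefore describe its set by $\pm q$, by $-p$, by the defining polynomials $h_j$ of $\Omega$, and by the redundant products $-p\,h_j$.

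**Theorem 14.** Let $w_d$ be feasible in $(D_d)$ with cost within $1/d$ of the infimum. Then $w_d$ converges in $L^1(D)$, from above, to the indicator function of $X_0(W^\exists)$. In particular,
$$X_0(W^\exists)\subset\{w_d\ge1\},\qquad\lambda\big(\{x\in D\mid w_d(x)\ge1\}\setminus X_0(W^\exists)\big)\to0.$$

*Proof.* By Theorem 12 and Markov's inequality, it suffices to show that the values of $(D_d)$ tend to $\lambda(X_0(W^\exists))$.

Take $B$ and $U$ as in Lemma 9(a), fix $\eta>0$, and put $v=U+\eta\Phi\in\mathcal A_0$. By Lemma 4:

- $v(T,\cdot)\ge\eta$ on the target;
- $\mathcal Lv\le-\eta$ on $\Omega$;
- $\mathcal Jv\le-\eta$ on ordinary guards;
- $\mathcal Kv\le-\eta$ on impact guards.

Approximate the components $v_0,v_2,v_3$ by polynomials in the $C^1$ norm on a large box. Outside the impact modes, approximate $v$ itself. By (5), all four quantities keep their strict signs.

Putinar's theorem certifies the first three and places $-\mathcal Kv$ in the module generated by $\pm q$, $-p$ and the $h_j$. The polynomial $-\mathcal Jv$ equals $(-p)(-\mathcal Kv)$ up to a multiple of $q$. It therefore lies in the module that also includes the products $-p\,h_j$.

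Finally, choose a polynomial $w$ that exceeds $\max\{0,1+\bar v(0,\cdot)\}$ on $D$ by an amount in $(0,\eta)$. The pair $(v,w)$ is feasible for large $d$ and costs at most $\lambda(D\setminus B)+O(\eta)$. Let $\eta\to0$ and let $B$ exhaust $D\setminus X_0(W^\exists)$. ∎

## 5 Extensions

### 5.1 Worst-case contact

To compute $X_0(W^\forall)$, it is natural to add a function $v_c(t,y,\theta)$ for the contact mode, subject to
$$\begin{aligned}
v_0-\bar v_c&\ge0&&\text{on }\mathcal T\times Y,\\
-\partial_tv_c-c\cdot\nabla_yv_c&\ge0&&\text{on }\mathcal T\times Y\times\Theta,\\
v_c(T,\cdot)&\ge0&&\text{on }Y_T\times\Theta.
\end{aligned}\tag{9}$$
Adding (9) to $(D_d)$ is not enough, since Lemma 11 still forces $v_0\ge0$ on $W^\exists$. This remains true if the target is placed only in the contact mode, because (9) implies $v_0(T,\cdot)\ge0$ on $Y_T$.

We therefore also change the test functions. Let $(\hat D_d)$ be the program obtained from $(D_d)$ as follows.

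- Add a polynomial $v_c$ of degree at most $d$ and the constraints (9), in their $Q_d$ form.
- In impact modes, take $v=v_0+rv_1$ with $v_0,v_1$ polynomials of degree at most $d$. Write the constraints in the coordinates (3), using (4) for $\mathcal Lv$ and $-\mathcal Kv\ge0$ for the impact constraint. The function $w$ remains a polynomial in $x$.
- If an ordinary reset enters an impact mode, adjoin to its guard the coordinates $r\ge0$ and $\sigma\in[-1,1]$ of $R(x)$, constrained by (3).

All constraints are polynomial and affine in the unknown coefficients, so $(\hat D_d)$ is a semidefinite program.

**Theorem 15.** The conclusions of Theorem 14 hold for $(\hat D_d)$ with $W^\forall$ in place of $W^\exists$. In particular, the limit depends on $\mu_\theta$ only through its support.

*Proof.* If $(t,y)\in W^\forall$, then (9) gives $v_c(t,y,\theta)\ge0$ for all $\theta$, and hence $v_0(t,y)\ge0$. By Lemma 8, every feasible $w$ is at least $1$ on $X_0(W^\forall)$.

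For convergence, take $U$ from Lemma 9(b) with $W=W^\forall$, and put $v=U+\eta\Phi$. It satisfies the four strict inequalities in the proof of Theorem 14, and $v_0\ge\eta$ on $W^\forall$.

Choose smooth $\beta_1,\beta_2\ge0$ whose zero sets are $Y$ and $Y_T$. Let $\psi_t(y,\theta)$ be the flow of the cut-off field $c$, and define
$$U_c(t,y,\theta)=-\int_0^{T-t}\beta_1(\psi_{t'}(y,\theta))\,dt'-\beta_2(\psi_{T-t}(y,\theta)).$$
This function is smooth and nonpositive. Its derivative along $c$ vanishes on $Y$, and $U_c(T,\cdot)=0$ on $Y_T$. Since $\Theta$ is the support of $\mu_\theta$, we have $\bar U_c<0$ outside $W^\forall$. Put
$$v_c=KU_c+\frac\eta2\cdot\frac{1+T-t}{1+T}.$$
The last two inequalities of (9) are strict. So is the first when $K$ is large, because $v_c\le\eta/2$ everywhere and $\bar U_c<0$ on the compact set $\{v_0\le\eta/2\}$.

Now approximate the components of $v$, and $v_c$, by polynomials in $C^1$. By (4) and (5), all inequalities remain strict, including at $r=0$. Choose $w$ as in Theorem 14 and apply Putinar's theorem. The cost is again at most $\lambda(D\setminus B)+O(\eta)$. ∎

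### 5.2 Necessity of the square root

At $p=0$, functions in $\mathcal A_1$ differ from $v_0$ by $O(\sqrt q)$. Any improvement on this modulus brings back the inclusion (2). The proof also explains formula (1): $F$ is the mean velocity of a sequence of tiny hops, in which the body falls with a chosen parameter and rises with a random one.

**Theorem 16.** Let $v$ be a certificate such that
$$v(t,q,0,y,\theta)-v_0(t,y)=o(\sqrt q)\qquad\text{as }q\to0,$$
uniformly on $\mathcal T\times Y\times\Theta$. Then $v_0$ is nonincreasing along every solution of (2) in the interior of $Y$.

*Proof.* By continuity and approximation with piecewise constant parameters, it suffices to treat an arc of $\dot y=F(y,\theta)$ that has $\theta$ fixed and ends before $T$. Work in a compact neighborhood of its graph in $[0,T)\times\operatorname{int}Y$.

Given $z=(t,y)$ and a small $\epsilon>0$, release the body with parameter $\theta$ from $q=\epsilon^2/(2g)$, $p=0$. It lands after time $\epsilon/g+O(\epsilon^2)$, with speed $\epsilon+O(\epsilon^2)$. Draw $\theta'$ from $\mu_\theta$, reset, and follow the flight until $p=0$. This takes time $\epsilon e_0/g'+O(\epsilon^2)$ and ends at height $O(\epsilon^2)$. Let $z^+$ be the resulting value of $(t,y)$. By (1),
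$$|z^+-z|=O(\epsilon),\qquad\mathbb E[z^+-z]=\epsilon\,\tau\,(1,F)+O(\epsilon^2).$$

The two flights and the reset do not increase $v$ in expectation. At both ends of the hop, $v$ differs from $v_0$ by $o(\epsilon)$. Hence
$$\mathbb E\,v_0(z^+)\le v_0(z)+o(\epsilon).$$

Reparametrize the arc as a solution of $z'=\tau\,(1,F)$ on $[0,\ell]$. Iterate the hop $\lfloor\ell/\epsilon\rfloor$ times from its initial point, stopping if the chain leaves the neighborhood. The martingale part of the chain has total variance $O(\epsilon)$. By Doob's and Gronwall's inequalities, the chain converges to the arc uniformly in probability. The errors $o(\epsilon)$ sum to $o(1)$, and $v_0$ is bounded and continuous. Letting $\epsilon\to0$ proves the claim. ∎

## 6 Examples

The limits below follow exactly from the theorems. We write $m=\int\theta\,d\mu_\theta$.

### 6.1 Ball in Gusts

In Example 5, take $\Theta=[-1,1]$, $Y=[-14,14]$, $T=6$, $X_T=N\times[-7,7]$ and $c=\theta$. Then $F=(2\theta+m)/3$, so
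$$W^\exists=\Big\{\big|y+\tfrac m3(6-t)\big|\le7+\tfrac23(6-t)\Big\},\qquad W^\forall=\{|y|\le1+t\}.$$
The settling position ranges over $[y-t_*,y+t_*]$. Therefore
$$X_0(W^\exists)=\Big\{\big|y+\tfrac m3(6-t_*)\big|\le11-\tfrac53t_*\Big\},\qquad X_0(W^\forall)=\{|y|\le1\},\qquad X_0(W^0)=\emptyset.$$

The hierarchy $(D_d)$ converges to the first set. This set moves with the mean $m$ and has more than four times the volume of the second, to which $(\hat D_d)$ converges. The primal has value zero.

Every point of $W^\exists$ reaches the target along a straight line in the interior of $Y$. By Theorem 16 and Lemma 8, no Lipschitz certificate has $\bar v(0,\cdot)<0$ at any point of the first set.

### 6.2 Gusts of Unknown Direction

In Example 5, let $\theta$ be uniform on the unit circle and let $Y$ be the disc of radius $8$. Take $T=6$, $X_T=N\times\{5\le|y|\le8\}$ and $c=\theta$. Here $F=2\theta/3$.

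Consider initial states with $|y|+2t_*<1$, which form a set of positive volume. With the contact mode $c$, every execution ends with $5<|y(T)|<7$. Under (2), every continuation has $|y(T)|\le4+|y|+t_*/3<5$. These states lie in $X_0(W^\forall)\setminus X_0(W^\exists)$. Thus $(D_d)$ need not even give outer approximations of $X_0(W^\forall)$.

### 6.3 Bouncing Bean-bag

In Example 6, take the friction range $\Theta=[0.37,0.97]$ used in [1]. The two models have the same executions, up to a shift in the numbering of the draws.

If the impact uses the old parameter, then $F=-g\theta$, and $(D_d)$ lets the bag slide with the most favorable time-varying friction. If it uses the new parameter, then $F=-gm$, and $(D_d)$ lets it slide with the mean friction. With $c=-g\theta$, the hierarchy $(\hat D_d)$ converges to the same worst-case set for both models.

## 7 Conclusions

When impacts accumulate, the programs of [1] treat the parameter as a control from the accumulation time onward, and their hierarchy converges to $X_0(W^\exists)$. The cause is the regularity of the certificates at the contact set. A square root removes the effect and gives a convergent hierarchy for the worst-case set. The results assume that the body is pressed against one surface in each impact mode. Lift-off, simultaneous contacts and rates of convergence are not treated.

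## Appendix A: Existence of Certificates

We prove Lemma 9. Write $\mathcal V=\mathcal V_i(W)$, and consider the closed set
$$S=\{z\in\mathcal T\times H\times\Theta\mid v(z)\ge0\text{ for all }v\in\mathcal V\}.$$
We show that executions starting in $S$ remain there and cannot fail, and that $S$ meets the contact set only over $W$.

Fix a smooth, concave, nondecreasing $\chi$ that is negative on $(-\infty,0)$ and zero on $[0,\infty)$.

**Lemma 17.** Let $u\in\mathcal A_i$ be nonnegative on $\{T\}\times X_T\times\Theta$, with $u_0\ge0$ on $W$. Suppose that the constraints $\mathcal Lu\le0$ and $\mathcal Ju\le0$ hold at those points of their respective sets where $u<0$. Then $U=\exp(t)\chi(u)$ belongs to $\mathcal V$. It satisfies $U\le0$ and $\mathcal LU\le U$, and it is negative exactly where $u$ is.

*Proof.* We have $\mathcal LU=U+\exp(t)\chi'(u)\mathcal Lu\le U$. Where $u<0$, Jensen's inequality and the monotonicity of $\chi$ give $\mathcal JU\le0$. Where $u\ge0$, the function $U$ takes its maximum value $0$, so again $\mathcal JU\le0$. The remaining claims are immediate. ∎

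In particular, at each point outside $S$, some $U\in\mathcal V$ with $U\le0$ and $\mathcal LU\le U$ is negative. Applying the lemma to a smooth $u(x)$ that vanishes on $D$ and is negative elsewhere shows that $S\subset\Omega$.

**Lemma 18.** An execution that starts in $S$ remains in $S$ and does not fail.

*Proof.* Let $z=(t,x,\theta)\in S$ with $x\notin Z$ and $(t,x)\notin\{T\}\times X_T$. Consider the following condition.

(∗) There is a nonpositive $U'\in\mathcal V$ with $\mathcal JU'\le-1$ at all guard points near $z$.

We claim that (∗) forces the solution of $\dot x=f(x,\theta)$ from $z$, continued without regard to $D$ or $T$, to remain in $S$ for a positive time.

Suppose not. Choose a small ball $O$ about $z$ on which (∗) applies, and whose closure avoids $\{q=p=0\}$ and $\{T\}\times X_T\times\Theta$. Some segment of the solution in $O$ then ends at a point $z'\notin S$.

There are a ball $O'$ about $z'$ and a nonpositive $U''\in\mathcal V$ with $\mathcal LU''\le-1$ on $O'\cap\Omega$. If $z'\in\Omega$, this follows from Lemma 17 after scaling. Otherwise, choose $O'$ disjoint from $\Omega$ and take $U''=0$.

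Choose a smooth $\beta\ge0$ supported in $O$, with $\beta(z)>0$ and $\mathcal L\beta\ge0$ outside $O'$. To obtain it, transport a narrow bump in $(x,\theta)$ along the flow, and multiply by a function of time that rises just before $z$ and falls just after $z'$.

On the guards, $\mathcal J(-\beta)\le\beta$. Hence $K(U'+U'')-\beta\in\mathcal V$ for large $K$. This function is negative at $z$, which contradicts $z\in S$ and proves the claim.

If $z$ is not on a guard, then (∗) holds with $U'=0$. So $t<T$, and the flight continues in $S$ for a positive time. Since $S$ is closed, the whole flight of rule 5 lies in $S$.

If $z$ is on a guard, the solution does not remain in $D$ for a positive time, either by Assumption 2 or because $q=0$ and $p<0$. Thus (∗) is false. Suppose that some reset point $(t,R,\theta')$ lay outside $S$. Take a nonpositive $U'\in\mathcal V$ that is negative there. Since $U'(z)=0$ and $\theta'$ is in the support of $\mu_\theta$, we would have $\mathcal JU'(z)<0$. A multiple of $U'$ would then satisfy (∗). Hence all reset points lie in $S\subset\Omega$. ∎

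**Lemma 19.** If $(t_0,0,0,y_0,\theta)\in S$, then $(t_0,y_0)\in W$.

*Proof.* Let $(t_0,y_0)\in(\mathcal T\times Y)\setminus W$. We construct a function $u$ as in Lemma 17 that is negative over this point, taking $u=0$ in all other modes.

Modify $g$ away from $Y\times\Theta$ so that it is smooth and positive everywhere, and put $E=p^2+2gq$. On $\Omega$, the function $E$ is comparable to $r^2$, and $a+g=O(|p|+q)$. Thus, for some constant $C$,
$$\mathcal LE=2p(a+g)+2q\,b\cdot\nabla_yg\le CE.\tag{10}$$
Each impact multiplies $E$ by $e^2<1$.

*Case (a).* For $t\le T$, define
$$V(t,y)=\min\Big\{\int_t^T\operatorname{dist}(y(t'),Y)\,dt'+\min\{1,\operatorname{dist}(y(T),Y_T)\}\Big\},$$
where the minimum is over solutions of (2) from $(t,y)$, and $\operatorname{dist}(\cdot,\emptyset)=\infty$. The minimum is attained, so $V(t_0,y_0)>0$. By Gronwall's inequality, $V$ is locally Lipschitz. At points of differentiability, dynamic programming gives
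$$\partial_tV+F\cdot\nabla_yV\ge-\operatorname{dist}(y,Y)\qquad\forall\theta\in\Theta.$$

Mollify at scale $\epsilon$, using only earlier times. Since $F$ is Lipschitz, the result satisfies $V_\epsilon=V+O(\epsilon)$ and $\partial_tV_\epsilon+F\cdot\nabla_yV_\epsilon\ge-O(\epsilon)$ on $\mathcal T\times Y\times\Theta$. Put $\varphi=3\eta(1+T-t)-V_\epsilon$, choosing first $\eta>0$ and then $\epsilon$ small. Then
$$\varphi(t_0,y_0)<0,\qquad\varphi(T,\cdot)>0\text{ on }Y_T,\qquad\partial_t\varphi+F\cdot\nabla_y\varphi\le-2\eta.$$
The last two properties give $\varphi\ge0$ on $W^\exists$.

Now define
$$\alpha=\frac{\partial_t\varphi+b_0\cdot\nabla_y\varphi+\eta}{g},\qquad\tilde u=\varphi+p\,\alpha\in\mathcal A_0.$$
On $Z$, by (1) and (5),
$$\mathcal L\tilde u=-\eta,\qquad\mathcal K\tilde u=\tau\,(\partial_t\varphi+F\cdot\nabla_y\varphi+\eta)<0.$$
Hence $\mathcal L\tilde u\le0$ and $\mathcal J\tilde u\le0$ for $r\le r_0$, where $r_0>0$ is also small enough that this region avoids the ordinary guards. By (10) and the decrease of $E$ at impacts, the same inequalities hold for
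$$u=\tilde u+K\exp(-Ct)\,E$$
for every $K\ge0$.

*Case (b).* Choose a smooth $\varphi(t,y)$ that equals $1$ on $W$ and is negative at $(t_0,y_0)$. Choose $\kappa$ with $\kappa(1-e)\ge2+e$ on the impact guard, for all $\theta'$. Put
$$\zeta=p+\kappa\sqrt E=r\Big(\sigma+\kappa\sqrt{\sigma^2+2g(1-\sigma^2)}\Big)\in\mathcal A_1.$$
Then $\zeta\ge\sqrt E$, and each impact changes $\zeta$ by $r\,(1+e-\kappa(1-e))\le-r$.

By (10), $\mathcal L\zeta\le a+\frac12\kappa C\sqrt E$. This is bounded above by a negative constant for $0<r\le r_0$, where again $r_0$ is small and the region avoids the ordinary guards. Moreover, $\mathcal L\varphi$ is bounded and $\mathcal J\varphi=O(r)$ on the impact guard. So for all large $K$, the function
$$u=\varphi+K\zeta$$
satisfies $\mathcal Lu\le0$ and $\mathcal Ju\le0$ for $r\le r_0$.

*Both cases.* We have $u=\varphi$ on $Z$, and $\varphi(T,\cdot)>0$ on $Y_T$. The term multiplied by $K$ is positive on $\Omega$ away from $Z$. By compactness, for large $K$ we get $u\ge0$ on $\Omega\cap\{r\ge r_0\}$ and on $\{T\}\times X_T\times\Theta$. Lemma 17 now gives a member of $\mathcal V$ that is negative over $(t_0,y_0)$. ∎

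*Proof of Lemma 9.* By Lemma 18, an execution that starts in $S$ succeeds or settles. If it settles at $(t,y)$, then $(t,0,0,y,\theta)\in S$ for some $\theta$, because $S$ is closed and $\Theta$ is compact. By Lemma 19, $(t,y)\in W$.

Hence, if $x_0\in D\setminus X_0(W)$, there is a $\theta$ with $(0,x_0,\theta)\notin S$. Some nonpositive $U\in\mathcal V$ is negative at that point. Then $\bar U(0,\cdot)<0$ on a neighborhood of $x_0$. By Lemma 8, this neighborhood avoids $X_0(W)$, so $X_0(W)$ is closed. Cover $B$ by finitely many such neighborhoods, add the corresponding functions, and scale the sum. ∎

## References

[1] S. Mohan, V. Shia, R. Vasudevan. Convex computation of the reachable set for hybrid systems with parametric uncertainty. arXiv:1601.01019.

[2] D. Henrion, M. Korda. Convex computation of the region of attraction of polynomial control systems. *IEEE Trans. Automat. Control* 59, 2014.

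[3] V. Shia, R. Vasudevan, R. Bajcsy, R. Tedrake. Convex computation of the reachable set for controlled polynomial hybrid systems. *IEEE CDC*, 2014.

[4] P. Zhao, S. Mohan, R. Vasudevan. Optimal control for nonlinear hybrid systems via convex relaxations. arXiv:1702.04310.

[5] J. Miller, M. Sznaier. Peak estimation of hybrid systems with convex optimization. arXiv:2303.11490.

[6] A. D. Ames, H. Zheng, R. D. Gregg, S. Sastry. Is there life after Zeno? Taking executions past the breaking (Zeno) point. *American Control Conference*, 2006.

[7] Y. Or, A. D. Ames. Stability and completion of Zeno equilibria in Lagrangian hybrid systems. *IEEE Trans. Automat. Control* 56, 2011.

[8] R. Goebel, A. R. Teel. Lyapunov characterization of Zeno behavior in hybrid systems. *IEEE CDC*, 2008.

[9] A. Lamperski, A. D. Ames. Lyapunov theory for Zeno stability. *IEEE Trans. Automat. Control* 58, 2013.

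[10] C. Murti, M. Peet. Using SOS for analysis of Zeno stability in hybrid systems with nonlinearity and uncertainty. arXiv:1409.5424.

[11] M. Posa, M. Tobenkin, R. Tedrake. Stability analysis and control of rigid-body systems with impacts and friction. *IEEE Trans. Automat. Control* 61, 2016.

[12] T. Xia, R. K. Cosner. Reach-avoid certificates for contact-based stochastic hybrid systems. arXiv:2610.17308.

[13] R. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.* 31, 1993.

[14] M. I. Zelikin, V. F. Borisov. *Theory of Chattering Control*. Birkhäuser, 1994.

[15] J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.

[16] M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.
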